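\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{The remainder bound for debiased learned ISTA:\\ a correction and an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiasing is a way to attach confidence intervals to the output of an unrolled network. Hoppe, Mayrink Verdun, Laus, Krahmer and Rauhut base such intervals for LISTA on a tail bound that controls the non-Gaussian remainder by the $\ell_2$ error. As printed, this bound is false, even for a network that minimizes the expected training loss. We prove a corrected version in a few lines from Markov's inequality and one scalar estimate. The essential correction is that the iterate be independent of the rows used to debias it. Without independence, the same computation loses the square root of the sparsity, and we show that this loss is necessary up to a logarithmic factor.
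\end{abstract}

\section{Introduction}

Unrolled networks such as the learned iterative shrinkage thresholding algorithm (LISTA) \cite{GL} solve sparse inverse problems with few layers, but their output carries no error bars. For the LASSO, error bars come from debiasing \cite{ZZ,GBRD,JM14}. One correction step turns the estimation error into a Gaussian vector plus a remainder, and the task is to show that the remainder is small.

Hoppe et al.\ \cite{H} carried this idea over to LISTA. Their main result, Theorem~1 of \cite{H}, asserts that the remainder exceeds the $\ell_2$ error of the network by at most a logarithmic factor. No proof is printed there. The stated probability has the form of a Bernstein bound for a fixed error vector. The error of LISTA, however, depends on the measurement matrix, and this dependence cannot be ignored.

\textbf{Contribution:} We do not prove \cite[Theorem~1]{H} literally, because it is false. We prove it, with the printed threshold, after three changes:
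\begin{enumerate}
\item[(i)] The iterate is independent of the matrix used for debiasing.
\item[(ii)] The error is nonzero.
\item[(iii)] One term in the exponent is multiplied by $\max\{1,K/4\}$, where $K$ bounds the matrix entries.
\end{enumerate}
None of the three can be omitted. The third changes nothing for $K\le4$, which includes Hadamard matrices, and it is unnecessary for any $K$ once there are enough measurements. Section~\ref{sec:back} recalls the setting and the earlier arguments. Section~\ref{sec:main} contains the whole proof, along with the version that holds without independence. Section~\ref{sec:ci} recovers the confidence intervals, and Section~\ref{sec:counter} gives the counterexamples.

\section{Background and related work}\label{sec:back}

We first fix the model and the network, and then describe how remainders have been bounded before.

\subsection{Sparse recovery}

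A fixed $s$-sparse signal $x^*\in\R^N$, $N\ge2$, is observed through
\[
b=Ax^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),
\]
with $\varepsilon$ independent of $A\in\R^{m\times N}$. Throughout, as in \cite{H}, the rows $a_1^T,\dots,a_m^T$ of $A$ are i.i.d.\ and satisfy
\begin{equation}\label{eq:design}
\E[a_1a_1^T]=I,\qquad |A_{ij}|\le K .
\end{equation}
We write $\hat\Sigma=A^TA/m$ and $L=\log N$.

\subsection{Learned ISTA}

Let $\mathcal S_\lambda$ denote entrywise soft thresholding at level $\lambda\ge0$. In the coupled form of \cite{CLWY}, LISTA computes
\[
x^0=0,\qquad x^{k+1}=\mathcal S_{\lambda^k}\bigl(x^k+V^k(b-Ax^k)\bigr),
\]
where the weights $V^k\in\R^{N\times m}$ and the thresholds $\lambda^k$ are fitted for the given matrix. Our counterexamples have this form. Our positive results make no use of the architecture.

\subsection{Debiased LASSO}

The first analyses \cite{ZZ,GBRD,JM14} bound the remainder through the $\ell_1$ error. The closest precedent for an $\ell_2$ bound is due to Javanmard and Montanari \cite[Appendix~H]{JM18}. For Gaussian designs, they estimate and debias on separate samples and apply a Bernstein inequality. Sample splitting was adapted to bounded orthonormal systems in \cite{Fourier}. We take the independence hypothesis from these works.

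When the same data are used twice, an additional bias can appear. It is known through the Onsager term of approximate message passing \cite{DMM}, the degrees-of-freedom adjustment \cite{BZ}, and the corrections for iterative algorithms in \cite{BT}. Our main counterexamples are elementary instances of this effect. A different approach, which estimates the remainder from additional data, is developed in \cite{H24}.

\section{Debiased LISTA}\label{sec:main}

The debiased iterate of \cite{H} is
\[
x^k_u=x^k+\tfrac1mA^T(b-Ax^k).
\]
Put $h=x^k-x^*$. Substituting $b-Ax^k=\varepsilon-Ah$ gives
\begin{equation}\label{eq:dec}
\sqrt m\,(x^k_u-x^*)=W+R,\qquad W=\frac{A^T\varepsilon}{\sqrt m},\qquad R=\sqrt m\,(I-\hat\Sigma)h,
\end{equation}
and $W\mid A\sim\mathcal N(0,\sigma^2\hat\Sigma)$. This proves the first assertion of \cite[Theorem~1]{H}, with no extra hypothesis. To state the second, set $u=\sqrt{CsL/m}$ and, for $\kappa\ge1$,
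\begin{equation}\label{eq:Pi}
\Pi_\kappa=2N\exp\left(-\frac1{1/(2L)+\kappa\sqrt{Cs}/(3\sqrt{mL})}\right)=2N^{1-2\beta_\kappa},
\qquad \beta_\kappa=\frac1{1+2\kappa u/3}.
\end{equation}
The printed claim is that $|\supp h|\le Cs$ implies
\begin{equation}\label{eq:claim}
\Prob\bigl(\|R\|_\infty\ge4K\sqrt{\log N}\,\|h\|_2\bigr)\le\Pi_1 .
\end{equation}
The corrected statement applies, for example, when the network is trained and run on a separate batch of measurements.

\begin{theorem}\label{thm:main}
Let $x^k$ be independent of $A$, and let $1\le|\supp h|\le Cs$. For every $\beta\in(0,1]$ with $\beta Ku\le3$,
\begin{equation}\label{eq:main}
\Prob\bigl(\|R\|_\infty\ge4K\sqrt{\log N}\,\|h\|_2\bigr)\le2N^{1-2\beta}.
\end{equation}
In particular, this probability is always at most $\Pi_\kappa$ with $\kappa=\max\{1,K/4\}$, and it is at most $2/N\le\Pi_1$ if $9m\ge K^2Cs\log N$. So \eqref{eq:claim} holds whenever $K\le4$ or $9m\ge K^2Cs\log N$.
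\end{theorem}

\begin{proof}
Condition on $h$, which leaves the law of $A$ unchanged, and rescale so that $\|h\|_2=1$. By \eqref{eq:design}, $|\langle a_i,h\rangle|\le K\sqrt{Cs}$ and $\E\langle a_i,h\rangle^2=1$. For a fixed coordinate $j$ and a fixed sign, the independent variables
\[
Y_i=\pm\frac\beta K\sqrt{\frac Lm}\,A_{ij}\langle a_i,h\rangle,\qquad i=1,\dots,m,
\]
therefore satisfy $|Y_i|\le\beta Ku\le3$ and $\E Y_i^2\le\beta^2L/m\le\beta L/m$. For $|y|\le3$, the exponential series gives $e^y-1-y\le y^2(e^3-4)/9\le2y^2$. Hence
\[
\E e^{Y_i}\le1+\E Y_i+2\beta L/m\le e^{\E Y_i+2\beta L/m}.
\]
Since $\sum_i(Y_i-\E Y_i)=\mp\beta\sqrt L\,R_j/K$, Markov's inequality yields
\[
\Prob\bigl(\mp R_j\ge4K\sqrt L\bigr)\le e^{-4\beta L}\prod_{i=1}^m\E e^{Y_i-\E Y_i}\le N^{-2\beta}.
\]
Summing over the $2N$ choices of coordinate and sign proves \eqref{eq:main}.

If $9m\ge K^2CsL$, take $\beta=1$. For the bound $\Pi_\kappa$, take $\beta=\beta_\kappa$. If $\beta<1/2$, then $\Pi_\kappa>1$ and there is nothing to prove. Otherwise $\beta Ku\le4\beta\kappa u=6(1-\beta)\le3$.
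\end{proof}

The technique is the classical exponential moment method, which also underlies Bernstein's inequality \cite[Chapter~2]{BLM}. The simplification is to notice that, whenever the target probability is below one, the scaled summands lie in $[-3,3]$. A single quadratic bound on $e^y$ then replaces the concentration theorem, and no exponent has to be optimized. Moreover, only the uncentered summands need to be estimated, and both estimates can be read off \eqref{eq:design}.

For an iterate computed from $(A,b)$ itself, the same computation gives the classical $\ell_1$ bound with the constant of \eqref{eq:claim}.

\begin{theorem}\label{thm:dep}
Let $m\ge K^2\log N$. With probability at least $1-2/N$, all $x^k\in\R^N$ simultaneously satisfy
\[
\|R\|_\infty\le4K\sqrt{\log N}\,\|h\|_1\le4K\sqrt{|\supp h|\log N}\,\|h\|_2 .
\]
\end{theorem}

\begin{proof}
Repeat the computation with $\beta=1$ and a basis vector $e_l$ in place of $h$. Now $|Y_i|\le1$, so we may use $e^y\le1+y+y^2$, and each one-sided probability is at most $e^{-4L+L}=N^{-3}$. Sum over the $2N^2$ choices of $j$, $l$ and sign. With probability at least $1-2/N$, every entry of $\sqrt m(I-\hat\Sigma)$ has modulus at most $4K\sqrt L$, and the claim follows.
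\end{proof}

\section{Uncertainty quantification: confidence intervals}\label{sec:ci}

The intervals of \cite{H} are centered at the debiased estimate and have radius
\[
\delta_j=\hat\sigma\,\hat\Sigma_{jj}^{1/2}\,\Phi^{-1}(1-\alpha/2)/\sqrt m,
\]
where $\hat\sigma$ estimates $\sigma$ and $\Phi$ is the standard normal distribution function. Independence can be arranged without enlarging this radius, by the standard device of cross-fitting \cite{DML,vdG}.

Let $m$ be even and split the measurements into two halves. For $r=1,2$, train and run a network without using half $r$, call its error $h^{(r)}$, and debias its output with half $r$. Let $\bar x_u$ be the average of the two debiased vectors.

\begin{theorem}
Fix $K$ and $\alpha\in(0,1)$, and let $m\to\infty$. If $\hat\sigma/\sigma\to1$ and $\|h^{(r)}\|_2/\sigma\to0$ in probability for $r=1,2$, then for each coordinate $j$,
\[
\Prob\bigl(|(\bar x_u)_j-x_j^*|\le\delta_j\bigr)\to1-\alpha .
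\]
\end{theorem}

\begin{proof}
Applying \eqref{eq:dec} to both halves gives
\[
\sqrt m(\bar x_u-x^*)=W+(R^{(1)}+R^{(2)})/\sqrt2,\qquad W=A^T\varepsilon/\sqrt m .
\]
Given $h^{(r)}$, the variable $R^{(r)}_j$ is a normalized sum of centered i.i.d.\ terms and has variance at most $K^2\|h^{(r)}\|_2^2$. Also, $\hat\Sigma_{jj}$ has mean $1$ and variance at most $K^2/m$. By Chebyshev's inequality, $R_j^{(r)}/\sigma\to0$ and $\hat\Sigma_{jj}\to1$ in probability. Since $W_j\mid A\sim\mathcal N(0,\sigma^2\hat\Sigma_{jj})$, Slutsky's lemma finishes the proof.
\end{proof}

\section{Counterexamples}\label{sec:counter}

Change (ii) is needed because the event in \eqref{eq:claim} reads $0\ge0$ when $h=0$. We now justify the other two changes.

\subsection{Dependence on the measurement matrix}

Let the integer $p$ tend to infinity, and take
\[
s=p^6,\qquad m=p^8,\qquad N=p^9,\qquad C=K=\sigma=1 .
\]
The entries of $A$ are independent uniform signs. Let $B$ consist of the first $s$ columns of $A$, and put $G=B^TB/m$ and $H=(I+G)^{-1}$. We identify $\R^s$ with the vectors supported on the first $s$ coordinates. Consider two pairs of a signal and a one-layer network:
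\begin{enumerate}
\item[(a)] $x^*=\sqrt p\,e_1$ and $x^1=\mathcal S_\lambda(B^Tb/m)$, with $\lambda=1/\sqrt m$;
\item[(b)] $x^*=e_1/p$ and $x^1=HB^Tb/m$, with threshold zero.
\end{enumerate}
In both cases $|\supp h|\le s$ always holds. Layers with $V^k=0$ and $\lambda^k=0$ extend the examples to any depth.

Network (a) is an ISTA step restricted to $s$ coordinates. Network (b) is optimally trained for signals drawn from $\mathcal N(0,I_s/m)$. Indeed, its output $(B^TB+mI)^{-1}B^Tb$ is the posterior mean for that distribution, so it minimizes the expected squared loss among all estimators.

\begin{theorem}\label{thm:counter}
In both examples, $\sqrt{\log N}\,\|h\|_2\to0$ and $|R_1|\to\infty$ in probability. The left side of \eqref{eq:claim} tends to $1$, while its right side tends to $0$. In example (a), moreover, $|R_1|=(1+o_P(1))\sqrt s\,\|h\|_2$.
\end{theorem}

\begin{proof}
Since $u\to0$, \eqref{eq:Pi} gives $\Pi_1=2N^{-1+o(1)}\to0$. Put $g=(G-I)e_1$ and $w=B^T\varepsilon/m$. Then
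\[
B^Tb/m=Gx^*+w,\qquad R_1=-p^4\langle g,h\rangle .
\]
We have $g_1=0$, and $g_2,\dots,g_s$ are independent averages of $m$ independent signs. So $\|g\|_2^2$ has mean $(s-1)/m$ and variance at most $2s/m^2$. Also $\E\|w\|_2^2=s/m$. Consequently,
\[
\|g\|_2=(1+o_P(1))/p,\qquad\|w\|_2=O_P(1/p).
\]

(a) Thresholding moves each entry by at most $\lambda$. Thus $h=\sqrt p\,g+z$ with $\|z\|_2\le\|w\|_2+\lambda\sqrt s=O_P(1/p)$. It follows that
\[
\|h\|_2=(1+o_P(1))\,p^{-1/2},\qquad R_1=-(1+o_P(1))\,p^{5/2},
\]
and $|R_1|/\|h\|_2$ is asymptotic to $p^3=\sqrt s$.

(b) Here $h=H(w-e_1/p)$. Since $H$ has operator norm at most one, $\|h\|_2=O_P(1/p)$. From $(I+G)e_1=2e_1+g$ we get $2He_1=e_1-Hg$, and hence
\begin{equation}\label{eq:ridge}
R_1=-p^4\langle Hg,w\rangle-\tfrac12p^3\langle g,Hg\rangle .
\end{equation}
Given $A$, the first term is centered with variance $\langle g,HGHg\rangle\le\|g\|_2^2$, so it is $o_P(1)$.

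For distinct indices $1,j,l$, we have $\E[G_{1j}G_{jl}G_{l1}]=m^{-2}$, because only products taken from a single row have nonzero mean. Therefore
\[
\E\langle g,(I+G)g\rangle=\frac{2(s-1)}m+\frac{(s-1)(s-2)}{m^2}\le\frac3{p^2}.
\]
By Cauchy--Schwarz, $\|g\|_2^4\le\langle g,Hg\rangle\,\langle g,(I+G)g\rangle$. Thus $1/\langle g,Hg\rangle=O_P(p^2)$, and \eqref{eq:ridge} shows that $|R_1|\to\infty$ in probability.
\end{proof}

Choosing a different decomposition does not help. Any admissible Gaussian part has first coordinate $\mathcal N(0,1)$, so $R_1$ changes only by $O_P(1)$. Since $W_1+R_1$ diverges, the interval of \cite{H} for $x_1^*$, with $\sigma$ known, has coverage tending to zero. Finally, example (a) shows that Theorem~\ref{thm:dep} is sharp up to a factor of order $\sqrt{\log N}$.

\subsection{Large matrix entries}

Change (iii) is needed even for a deterministic error. Take $N=10^{10}$, $m=10^4$, $K=2500$, $C=s=1$, $x^*=e_1$ and $x^k=0$. Let the entries of $A$ be independent, equal to $K$ and to $-K$ with probability $1/(2K^2)$ each, and zero otherwise. Then \eqref{eq:design} holds, and $L<25$. The first column is nonzero with probability at least $1-e^{-m/K^2}>10^{-3}$. On that event,
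\[
|R_1|\ge(K^2-m)/\sqrt m=62400>4K\sqrt L\,\|h\|_2 .
\]
On the other hand, $u<0.05$, so $\beta_1>0.95$ and $\Pi_1<2\cdot10^{-9}$. Hence \eqref{eq:claim} fails. We do not claim that the cutoff $K=4$ is the largest possible.

\section{Conclusion}

For an iterate that is independent of the debiasing matrix, the remainder bound for LISTA follows from one exponential moment, and cross-fitting yields confidence intervals of the intended length. When the same matrix is used twice, sparsity and $\ell_2$-consistency do not suffice, even under optimal training. Particular networks, such as those tested in \cite{H}, may still obey the printed bound, but a proof would need further information about them.

\end{document}
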